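# The large-$M$ critical point of the directed polymer in the $M$-layer construction is not the Bethe one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe $M$-layer construction is used to study finite-dimensional critical behavior on the premise that, for large $M$, the transition occurs near the Bethe critical point. We prove that this premise fails for the directed polymer in every transverse dimension $d\ge3$, when the construction is applied to the space-time lattice. For bond disorder with all exponential moments and a finite Bethe threshold $\beta_B$, the free energy converges to the Bethe one. The critical point converges instead to a strictly smaller value $\beta_*$, where the moment of order $1+2/d$ of the tree partition function diverges. For Gaussian disorder we determine what replaces the $1/M$ expansion. Between $\beta_*$ and $\beta_B$ the correction to the free energy is a power of $M$ with a temperature-dependent exponent. The critical point satisfies $(\beta_B/\beta_c)^2=1+2/d+(\sqrt{2\kappa}+o(1))M^{-1/d}$, with $\kappa$ given by an expectation on the tree. In the window of width $M^{-1/d}$ we obtain in closed form the large-$M$ limit of the rescaled logarithm of the free energy.

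## I. Introduction

The Bethe approximation describes several phase transitions that have no fully connected counterpart. Altieri, Angelini, Lucibello, Parisi, Ricci-Tersenghi and Rizzo [1] proposed to study them in finite dimension through the $M$-layer construction, which Vontobel [2] had introduced for other purposes. One takes $M$ copies of the lattice and randomly permutes the copies of each edge. The result is locally a tree when $M$ is large, and $1/M$ serves as an expansion parameter.

The method rests on the expectation that non-mean-field behavior is confined to a shrinking neighborhood of the Bethe critical point. It has been applied, non-rigorously, to random-field models and spin glasses [3], bootstrap percolation [4], Anderson localization [5], and the Ising model and percolation [6].

In this work we test that expectation on the directed polymer, the lattice form of the Kardar-Parisi-Zhang growth problem, which Ref. [1] lists among its possible applications. The model is of the type for which the method was designed. It has a second-order transition on the tree [7] and none in the fully connected limit.

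We find that *the transition stays a finite distance away from the Bethe one, however large $M$ is*, in every $d\ge3$. For Gaussian disorder we also solve the true critical region at large $M$. Its small parameter is $M^{-1/d}$, and it is governed by two differential equations whose initial condition is computed on the tree.

Several ingredients have precedents.

- For the ordinary polymer [9], the role of the exponent $1+2/d$ was found by Junk [10] and by Junk and Lacoin [11]. With site disorder, the case $M=1$ of our inequality $\beta_c\le\beta_*$ follows from their work. Lacoin [12] proved that the transition is of infinite order, and noted that there is not even a conjecture for its location; see also [13].
- We use the size-biasing representation of Birkner [14]. Our leading-order argument is analogous to the rare-stretch and fractional-moment bounds for copolymers and pinning [15].
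- The flow equations are of the Kosterlitz-Thouless form proposed for depinning by Tang and Chaté and by Derrida and Retaux [16], and analyzed rigorously for recursive models in [17].

What is new here is the limiting critical point, the anomalous powers of $M$, and the derivation of the flow from the lattice model with its exact initial condition. The last of these locates the transition.

The paper is organized as follows. Sec. II defines the model and states the results. Sec. III expands the partition function around a marked path and treats the leading order. Sec. IV solves the critical region, and Sec. V concludes. Two lemmas are proved in the Appendices.

## II. The directed polymer on the $M$-layer lattice

### A. The fully connected and the Bethe constructions

Throughout, $d\ge3$, $b=2d$ and $q=2/d<1$. The original lattice has vertices $(n,x)\in\mathbb Z\times\mathbb Z^d$, with an edge from $(n-1,x)$ to $(n,y)$ whenever $x$ and $y$ are neighbors.

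In the Bethe construction each edge $e$ receives an independent uniform permutation $\Pi_e$ of $\{1,\dots,M\}$. It is replaced by the $M$ edges $(n-1,x,\alpha)\to(n,y,\Pi_e(\alpha))$. Each new edge carries an independent weight
$$a=b^{-1}e^{\beta\omega-\Lambda(\beta)},\qquad \Lambda(\beta)=\log\mathbb E e^{\beta\omega},\qquad\beta\ge0,$$
where $\omega$ is not constant and has all exponential moments. The permutations and the weights together form the *environment*, with law $\mathbb P$.

The weight of a path is the product of its edge weights. Let $W_n$ be the total weight of the $b^n$ directed paths of length $n$ from $(0,0,1)$. It is a martingale of mean one. By Jensen's inequality $\mathbb E\log W_n$ is superadditive, and we set
$$f_M(\beta)=\lim_n\frac{\mathbb E\log W_n}{n}=\sup_n\frac{\mathbb E\log W_n}{n}\le0,\qquad \beta_c(M)=\inf\{\beta:f_M(\beta)<0\}.$$

The fully connected construction would replace $e$ by all $M^2$ edges, with weights $a/M$. Two independent walks then ever share an edge with probability $O(1/M)$. Hence $\mathbb EW_n^2$ is bounded at any given $\beta$ once $M$ is large, and the transition disappears in that limit.

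In the Bethe construction the paths from a vertex form, as $M\to\infty$, a $b$-ary tree. Its free energy is [7, 8]
$$f_B(\beta)=\inf_{0<p\le1}p^{-1}\log(b\,\mathbb Ea^p).$$
Define
$$\varphi(\theta)=\log(b\,\mathbb Ea^{1+\theta}),\qquad \beta_B=\sup\{\beta:\varphi'(0)<0\},\qquad \beta_*=\sup\{\beta:\varphi(q)<0\}.$$
The Bethe critical point is $\beta_B$, meaning that $f_B<0$ exactly when $\beta>\beta_B$. For $\beta<\beta_B$ the tree martingale converges in $L^1$ to a positive limit $W^B$, whose moment of order $1+\theta$ is finite exactly when $\varphi(\theta)<0$ [8].

For $\beta>0$ the function $\varphi$ is strictly convex, with $\varphi(0)=0$. For $\theta>0$, $\varphi(\theta)$ is strictly increasing in $\beta$. So if $\beta_B<\infty$ then $\beta_*<\beta_B$, and for $\beta_*<\beta<\beta_B$ there is a unique zero $\theta_\beta\in(0,q)$ of $\varphi$.

### B. Results

**Theorem 1.** *Let $d\ge3$ and $\beta_B<\infty$. Then $f_M(\beta)\to f_B(\beta)$ for every $\beta$. Nevertheless,*
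$$\beta_c(M)\le\beta_*<\beta_B\quad\text{for all }M\ge1,\qquad \lim_{M\to\infty}\beta_c(M)=\beta_*.$$

For standard Gaussian $\omega$ one has
$$\beta_B^2=2\log b,\qquad \beta_*^2=\frac{\beta_B^2}{1+q},\qquad \theta_\beta=\frac{\beta_B^2}{\beta^2}-1,\qquad \varphi(\theta)=\tfrac12\beta^2\theta(\theta-\theta_\beta).\tag{1}$$

**Theorem 2.** *Let $d\ge3$, let $\omega$ be standard Gaussian, and let $\beta_*<\beta<\beta_B$. As $M\to\infty$,*
$$f_M(\beta)=-M^{-\alpha(\beta)+o(1)},\qquad \alpha(\beta)=\frac{2\theta_\beta}{2-d\theta_\beta}.$$

The exponent takes every value in $(0,\infty)$. Whenever it is not an integer, $f_M(\beta)$ has no asymptotic expansion in powers of $1/M$.

The critical region involves one amplitude, defined on the tree at $\beta=\beta_*$. Put $\mu=q\beta_*^2/2$. Let $(F_k)_{k\in\mathbb Z}$ be independent copies of $\sum_{i=1}^{b-1}a_iW^B_i$, in which all factors are independent. Independently, let $(Y_k)_{k\ge0}$ and $(Y_{-k})_{k\ge0}$ be two independent random walks from $0$, with Gaussian steps of mean $-\mu$ and variance $\beta_*^2$. Set
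$$\Theta=\mathbb E\Big[F_0\Big(\sum_{k\in\mathbb Z}F_ke^{Y_k}\Big)^{q-1}\Big],\qquad \gamma=\frac{2^q\,d}{2\pi(1+q)^{d/2}},\qquad \kappa=\frac{q\gamma\,\Theta^2}{\mu}.\tag{2}$$
Note that $0<\Theta\le\mathbb EF_0^q<1$.

**Theorem 3.** *Let $d\ge3$ and let $\omega$ be standard Gaussian. As $M\to\infty$,*
$$\Big(\frac{\beta_B}{\beta_c(M)}\Big)^2=1+\frac2d+\frac{\sqrt{2\kappa}+o(1)}{M^{1/d}}.\tag{3}$$
*More precisely, fix $t\in\mathbb R$ and define $\beta$ by $(\beta_B/\beta)^2=1+2/d-tM^{-1/d}$.*

*(a) If $t<-\sqrt{2\kappa}$, then for large $M$ we have $\sup_n\mathbb EW_n^{1+2/d}<\infty$ and $f_M(\beta)=0$.*

*(b) If $t>-\sqrt{2\kappa}$, then $f_M(\beta)<0$ for large $M$, and*
$$\lim_{M\to\infty}\frac{1}{M^{1/d}}\log\frac1{|f_M(\beta)|}=\frac2d\,s_\infty(t),\qquad s_\infty(t)=\int_t^\infty\frac{2\,d\tau}{2\kappa-t^2+\tau^2}.\tag{4}$$

For $|t|<\sqrt{2\kappa}$ the integral equals $2\arccos(t/\sqrt{2\kappa})/\sqrt{2\kappa-t^2}$.

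## III. The expansion around a marked path

### A. The spine

Let $S$ be a simple random walk on $\mathbb Z^d$, with transition probabilities $p_n(x)\le Cn^{-d/2}$. Its lift from a vertex $v$ is called the *spine*. Under the law $\tilde{\mathbb P}_v$, the weights on the spine are size-biased and the rest of the environment is unchanged. For every function $G\ge0$ of a path and of the environment up to time $n$,
$$\mathbb E\sum_{\text{paths of length }n\text{ from }v}\text{weight(path)}\;G(\text{path})=\tilde{\mathbb E}_v\,G(\text{spine}).\tag{5}$$
In particular $\mathbb EW_n^{1+\theta}=\tilde{\mathbb E}W_n^\theta$. Write $e^{X_k}$ for the weight of the first $k$ spine edges. Then $X$ is a random walk with $\tilde{\mathbb E}e^{\theta X_k}=e^{k\varphi(\theta)}$.

Relabel the layers so that the spine always lies in layer 1. Given $S$, the permutations are then independent and uniform, except that those along $S$ fix the label 1. Seen from the position of the spine, disjoint time intervals are independent and their law is stationary.

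For $M\ge2$, consider the paths of length $n$ that use no spine edge and join two given vertices, lying above $x$ and $y$. Given $S$, their expected total weight is at most
$$\frac{p_n(y-x)}{M-1}.\tag{6}$$
Indeed, the last step of such a path reaches a prescribed layer with probability at most $1/(M-1)$. If one of the two ends is left free, the expected weight is at most 1.

Every path splits uniquely into *runs* along the spine and *excursions* that use no spine edge. This is the expansion we shall use.

### B. Two lemmas

The first lemma converts estimates at a finite time into bounds on the free energy. It is proved in Appendix A. A site is *even* if the sum of its coordinates is even, and $|\cdot|$ is the supremum norm.

**Lemma 4.** *Let $\theta>0$.*

*(i) If $\sup_n\mathbb EW_n^{1+\theta}<\infty$, then $f_M=0$.*

*(ii) For Gaussian $\omega$ and every $n$, $f_M\ge-\dfrac{\log\mathbb EW_n^{1+\theta}}{\theta(1+\theta)n}$.*

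*(iii) There is $\epsilon_0(d)>0$ with the following property. Let $n\ge4$ be even, and let $A$ be an event depending on the environment between times $0$ and $n$ and on independent auxiliary variables. Suppose that $\mathbb P(A)\le\epsilon_0$, and that $\tilde{\mathbb P}_v(A^c)\le\epsilon_0$ for all $v=(0,x,\alpha)$ with $x$ even and $|x|\le\sqrt n$. Then $f_M\le-1/n$.*

**Lemma 5.** *Let $M\ge2$, $0<\theta\le1$ and $\varphi(\theta)<0$. With a suitable $C_0=C_0(d)$, put*
$$\rho=\frac1{1-e^{\varphi(\theta)}},\qquad \chi_n=\sum_{k=1}^n\Big(\frac{C_0k^{-d/2}}{M}\Big)^\theta.$$
*If $\rho\chi_n\le1/2$, then for $0\le m\le n$,*
$$\mathbb E|W_n-W_m|^{1+\theta}\le C\big(\rho\,e^{m\varphi(\theta)}+\rho^2\chi_n\big),$$
*where $C$ is bounded for bounded $\beta$.*

*Proof.* Let $Z_k(v)$ be the weight of the paths ending at $v$ at time $k$. Given the past,
$$W_{k+1}-W_k=\sum_vZ_k(v)\Big(\sum_{e\text{ leaving }v}a_e-1\Big)$$
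is a sum of independent centered terms. For martingale differences and $1\le p\le2$ one has $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ [20]. Applying this twice, and then (5), gives
$$\mathbb E|W_n-W_m|^{1+\theta}\le C\sum_{k=m}^{n-1}\tilde{\mathbb E}\,Z_k(\text{spine vertex})^\theta .$$
Expand in runs and excursions, and use $(\sum y_i)^\theta\le\sum y_i^\theta$, Jensen's inequality and (6). The terms without excursions contribute at most $\rho e^{m\varphi(\theta)}$. Those with $r\ge1$ excursions contribute at most $\rho^{r+1}\chi_n^r$. ∎

### C. The leading order: proof of Theorems 1 and 2

*The free energy.* For $p\le1$ we have $\mathbb EW_n^p\le(b\,\mathbb Ea^p)^n$, so $f_M\le f_B$. Conversely $f_M\ge n^{-1}\mathbb E\log W_n$, and at fixed $n$ the right side tends to its value on the tree as $M\to\infty$. Hence $f_M\to f_B$.

*Below $\beta_*$.* Fix $\beta_0<\beta_*$, and choose $\theta\in(q,1)$ with $\varphi(\theta)<0$ at $\beta_0$. Then $\chi_\infty=O(M^{-\theta})$. For large $M$, Lemmas 5 and 4(i) give $f_M=0$ on $[0,\beta_0]$.

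*Above $\beta_*$.* Fix $\beta\in(\beta_*,\beta_B)$. For a large even $\ell$ put $u=\ell\varphi'(\theta_\beta)$. By Cramér's theorem,
$$\varrho:=\tilde{\mathbb P}(X_\ell\ge u)=e^{-\theta_\beta u+o(u)}.$$
Let $n=\ell\lceil u/\varrho\rceil$. Let $A$ be the event that some path of length $\ell$ and weight at least $e^u$ starts at a time in $\ell\mathbb Z\cap[0,n)$, within distance $u\sqrt n$ of the origin.

The spine makes $n/\ell$ independent attempts to produce such a path. Thus $\tilde{\mathbb P}_v(A)\to1$ as $u\to\infty$, uniformly in $M$ and in the vertices $v$ of Lemma 4(iii). By (5), the $\mathbb P$-expected number of such paths from one vertex is at most $e^{-u}\varrho$. Therefore
$$\mathbb P(A)\le C\,\frac u\varrho\,M(u\sqrt n)^de^{-u}\varrho=Me^{-(1-d\theta_\beta/2)u+o(u)}.\tag{7}$$
Since $\theta_\beta<2/d$, this tends to zero at fixed $M$. Lemma 4(iii) gives $f_M(\beta)<0$, which completes the proof of Theorem 1.

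For Theorem 2, fix $\eta>0$ and take $u\sim(1+\eta)\log M/(1-d\theta_\beta/2)$ in (7). This gives $f_M\le-M^{-(1+\eta)\alpha(\beta)+o(1)}$.

In the other direction, take $0<\theta<\theta_\beta$. Then $\chi_n\le CM^{-\theta}n^{1-d\theta/2}$. Lemma 5 bounds $\mathbb EW_n^{1+\theta}$ by a constant for $n=\lfloor cM^{2\theta/(2-d\theta)}\rfloor$, and Lemma 4(ii) gives $f_M\ge-C/n$. Let $\eta\downarrow0$ and $\theta\uparrow\theta_\beta$. ∎

The estimate (7) does not use the randomness of the permutations. The displacement of the critical point is therefore not caused by the spurious disorder discussed in Ref. [1].

## IV. Critical behavior

From now on $\omega$ is Gaussian, $t$ is fixed, and $\beta$ is as in Theorem 3. We put
$$L=M^{1/d},\qquad T=2M,\qquad \sigma=\frac{q\gamma}{TL},\qquad \theta=q+\frac\lambda L,$$
where $\lambda<-t$ is fixed. By (1), $L\varphi(\theta)\to\mu(t+\lambda)<0$. The constant $\gamma$ enters through the local central limit theorem, which gives
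$$n\sum_xp_n(x)^{1+q}\to\gamma.\tag{8}$$

### A. Islands and the flow equations

Divide time into *cells* of length $T$. A path *visits* a cell if it uses a spine edge in that cell. An *island* $I$ is a union of consecutive cells. Its weight $R_I$ is the total weight of the paths across the time interval $I$, with both ends free, that visit every cell of $I$. Write $R_m$ for the weight of the island formed by the first $m$ cells.

**Lemma 6.** *For every $\lambda<-t$, as $M\to\infty$,*
$$\sigma\,\tilde{\mathbb E}R_1^\theta\to\frac{\kappa}{|t+\lambda|},\qquad \sigma\sum_{m\ge2}m^{d/2}\,\tilde{\mathbb E}R_m^\theta\to0.$$

The proof is in Appendix B. Since $\lambda$ ranges over an open interval, the continuity theorem for Laplace transforms gives the weak convergence
$$\sigma\,\tilde{\mathbb E}\big[R_1^\theta;\ L^{-1}\log R_1\in dh\big]\ \longrightarrow\ \kappa\,e^{(t+\lambda)h}\mathbf 1_{h>0}\,dh.\tag{9}$$

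The following picture guides the proof but is not used in it. An island of weight $e^{hL}$ has *height* $h$. Crossing a time gap $e^{qsL}$ costs a factor of about $e^{-sL}$. At scale $s$, objects of height below $s$ are not worth visiting, while two higher ones merge into one of height $h_1+h_2-s$. By (8), a density of heights of the form $g\,e^{\tau(h-s)}$ keeps this form, with
$$\tau'=g,\qquad g'=\tau g,\qquad \tau(0)=t,\qquad g(0)=\kappa.\tag{10}$$

The quantity $g-\tau^2/2$ is conserved by (10). If $t<-\sqrt{2\kappa}$, then $g\to0$ and $\tau$ increases to $-\sqrt{t^2-2\kappa}$. If $t>-\sqrt{2\kappa}$, then $g$ and $\tau$ diverge at the finite scale $s_\infty(t)$ of Eq. (4). We now bound the model from both sides by discretizations of (10).

### B. Bounding the moments by decimation

**Proposition 7.** *(a) If $t<-\sqrt{2\kappa}$, there is $\lambda>0$ such that $\sup_n\mathbb EW_n^{1+\theta}\le M^2$ for large $M$.*

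*(b) If $t>-\sqrt{2\kappa}$ and $0<\bar s<s_\infty(t)$, there is $\lambda$ such that, for large $M$, $\mathbb EW_n^{1+\theta}\le M^2$ for all multiples $n$ of $T$ up to $e^{q\bar sL}$.*

*Proof.* In case (b), take $\lambda<-\tau(\bar s)$. In case (a), take $\lambda=\frac12\sqrt{t^2-2\kappa}$, and then $\bar s$ so large that $g(\bar s)<\lambda^2/4$. In both cases $\tau+\lambda<0$ on $[0,\bar s]$.

Let $r$ be a large integer, independent of $M$. Put $\delta=\bar s/r$, $s_i=i\delta$, $N_0=T$, and $N_i=e^{qs_iL}$ for $i\ge1$. Moments of $W_n$ increase with $n$, so we may assume that $T$ divides $n$.

*Step 1: reduction to a first moment.* The *configuration* $\mathcal C$ of a path is the list of maximal islands whose cells it visits. If the first cell is not visited, we begin the list with the degenerate island $\{0\}$, of weight 1. Let $W_{\mathcal C}$ be the weight of the paths with configuration $\mathcal C$.

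To a time interval of length $l$, over which $S$ moves by $x$, assign
$$k(l,x)=\frac1{M-1}\max\Big\{\max_{|y|\le4T}p_l(x+y),\ \frac{l^{-d/2}}M\Big\}.$$
For any list of islands, let $w$ be the product of their weights and of the factors $k$ of the intervals between consecutive ones. At either end of an island the path is within $2T$ of the spine. So (6) gives
$$\tilde{\mathbb E}\big[W_{\mathcal C}\mid S,\ \text{environment in the islands of }\mathcal C\big]\le w(\mathcal C).\tag{11}$$

We decimate $\mathcal C$ in rounds $i=1,\dots,r$. In round $i$, cut the current list wherever two consecutive islands are more than $N_i$ apart. Then delete each piece $D$, other than the first, for which $w(D)\le e^{s_{i-1}L}$. Call the final list $\mathcal C^*$.

The list $\mathcal C^*$ depends only on the variables conditioned on in (11). Also $(\mathcal C^*)^*=\mathcal C^*$, because the pieces of $\mathcal C^*$ in round $i$ are exactly the pieces of $\mathcal C$ in that round that survive to the end.

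Group the terms of $W_n=\sum W_{\mathcal C}$ according to $\mathcal C^*$, and use subadditivity of $y^\theta$. Bound each group by the tangent inequality
$$y^\theta\le(1-\theta)w^\theta+\theta w^{\theta-1}y,\qquad w=w(\mathcal C^*).$$
The terms $w^\theta$ are indexed by configurations with $\mathcal C=\mathcal C^*$. With (11) we therefore obtain
$$\tilde{\mathbb E}W_n^\theta\le\tilde{\mathbb E}\sum_{\mathcal C}w(\mathcal C)\,w(\mathcal C^*)^{\theta-1}.\tag{12}$$

*Step 2: factorization.* We describe the pieces recursively, together with what has been deleted inside them.

- A *0-cluster* is an island, and it is declared heavy. A *0-gap* is an interval of one or more cells with no island.
- An *$i$-cluster* is a string of one or more heavy $(i-1)$-clusters, joined by $(i-1)$-gaps of length at most $N_i$.
- An *$i$-gap* is a string of one or more $(i-1)$-gaps longer than $N_i$, joined by light $i$-clusters.

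The *full weight* $w$ of an object is the product of $R_I$ over all its islands and of $k$ over all its 0-gaps. Its *reduced weight* $w_*$ is $R_I$ for an island, the factor $k$ of the whole interval for a gap, and the product of the reduced weights of the constituents for a cluster. For $i\ge1$, an $i$-cluster is *light* if $w_*\le e^{s_{i-1}L}$ and *heavy* otherwise.

Summing over objects that start at time 0, define
$$U_i(dh)=\sigma\,\tilde{\mathbb E}\sum_{i\text{-clusters}}w\,w_*^{\theta-1}\,\mathbf 1\{L^{-1}\log w_*\in dh\},$$
$$\Gamma_i(dj)=\sigma^{-1}\,\tilde{\mathbb E}\sum_{i\text{-gaps of length}\,\le N_{i+1}}w\,w_*^{\theta-1}\,\mathbf 1\{-L^{-1}\log w_*\in dj\}.$$
Let $U_i^+$ be the heavy part of $U_i$, and let $\check\Gamma_i$ be the reflection of $\Gamma_i$ about 0. An object's weights and status depend only on its own time interval. Independence thus gives the exact recursion
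$$U_{i+1}=\sum_{m\ge0}(U_i^+)^{*(m+1)}*\check\Gamma_i^{*m}.\tag{13}$$

*Step 3: induction.* We prove three statements for $0\le i\le r$, as $M\to\infty$.

**(A)** $U_i$ converges weakly to a finite, absolutely continuous measure. The limit of $U_i^+$ has density at most $g_i\,e^{\tau_i(h-s_i)+\lambda h}\mathbf 1_{h>s_i-\delta}$. Here $(\tau_0,g_0)=(t,\kappa)$, and the later values are given by (14) below.

**(B)** The mass of $U_i$ stays bounded when each cluster $D$ receives the extra factor $(1+|D|/N_i)^{d/2}$, where $|D|$ is its duration.

**(C)** The $i$-gaps of length $l$ that contain an island have total expected full weight at most $e^{-cL}l^{-d/2}$, for some $c>0$.

For $i=0$ these follow from Lemma 6 and (9). Assume them at level $i$.

First we compute $\Gamma_i$. A gap of length $l=e^{qsL}$ has $-L^{-1}\log k=s+o(1)$. For $l\ge M^3$ we have $T=o(\sqrt l)$, so the local limit theorem gives, uniformly,
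$$\tilde{\mathbb E}k^\theta=(1+o(1))\,\gamma L^{-2}l^{-1}e^{-\lambda s}.$$
The lengths $l<M^3$ contribute $O(L^{-1}\log M)$ to $\Gamma_i$. By (C) and the bound $k\ge l^{-d/2}M^{-2}$, gaps containing an island contribute at most $e^{-cL}M^{C}\sum_ll^{-d\theta/2}=o(1)$. Summing over the multiples $l$ of $T$, we get
$$\Gamma_i\to e^{-\lambda j}\,\mathbf 1_{s_i<j<s_{i+1}}\,dj .$$

The product of the masses of $U_i^+$ and $\Gamma_i$ is asymptotically $O(\delta)$, hence below $1/2$. We may therefore pass to the limit term by term in (13).

Consider the $m$-th term at $h=s_i+y$, with $y>0$. Write the gap variables as $s_i+z_a$, with $0<z_a<\delta$. The $m+1$ nonnegative numbers $h_a-s_i+\delta$ then have sum
$$y+(m+1)\delta+\sum_az_a\le y+\delta+2m\delta.$$
The limiting density is consequently at most
$$g_ie^{\tau_iy+\lambda h}\sum_{m\ge0}\frac{(g_i\delta e^{|\tau_i|\delta})^m(y+\delta+2m\delta)^m}{m!}=g_ie^{\tau_iy+\lambda h}\,\frac{e^{\xi(y+\delta)}}{1-2\delta\xi}.$$
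The equality is Lagrange's inversion formula, with $\xi$ the smallest positive root of $\xi=g_i\delta e^{|\tau_i|\delta+2\delta\xi}$. This proves (A) at level $i+1$, with
$$\tau_{i+1}=\tau_i+\xi=\tau_i+g_i\delta+O(\delta^2),\qquad g_{i+1}=\frac{g_ie^{(\tau_i+2\xi)\delta}}{1-2\delta\xi}=g_i+\tau_ig_i\delta+O(\delta^2).\tag{14}$$
This is an Euler scheme for (10), and it does not involve $M$. For large $r$ it stays uniformly close to the solution on $[0,\bar s]$. In particular $\tau_i+\lambda$ stays negative and away from zero, which justifies the bound $O(\delta)$ used above.

For (B), note that a cluster $D$ made of $D_0,\dots,D_m$ satisfies $1+|D|/N_{i+1}\le\sum_a(1+|D_a|/N_i)$. The extra factor thus costs at most a constant times a power of $m+1$ in the geometric series (13).

For (C), the $i$-gaps of length $l$ have total expected full weight at most $l^{-d/2}$. By (B) at level $i+1$ and the definition of lightness,
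$$\zeta:=\Big(\sum_{l>N_{i+1}}l^{-d/2}\Big)\,\tilde{\mathbb E}\sum_{\text{light }(i+1)\text{-clusters}}w\,\Big(1+\frac{|D|}{N_{i+1}}\Big)^{d/2}\le\frac C\sigma\,e^{-(1-q)s_{i+1}L+(1-\theta)s_iL}\le e^{-cL}.\tag{15}$$
Take an $(i+1)$-gap of length $l$ containing $m\ge1$ light $(i+1)$-clusters $D_a$. The length $l'$ of its longest constituent gap satisfies
$$l\le(m+1)\,l'\prod_a(1+|D_a|/N_{i+1}),$$
and $l'$ is determined by $l$ and the other lengths. These gaps therefore contribute at most $l^{-d/2}\sum_{m\ge1}(m+1)^{1+d/2}\zeta^m$. The case $m=0$ is covered by the induction hypothesis. This proves (C).

*Step 4: summation.* Read from left to right, a configuration consists of:

1. its first island;
2. for $i=0,\dots,r-1$, any number of pairs ($i$-gap of length at most $N_{i+1}$, heavy $i$-cluster);
3. any number of pairs ($r$-gap, heavy $r$-cluster);
4. for $i=r,\dots,1$, any number of deleted pairs ($(i-1)$-gap longer than $N_i$, light $i$-cluster).

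The sum (12) is bounded by the product of the corresponding sums. Part 1 gives $O(1/\sigma)$. Part 2 gives $r$ geometric series of ratio below $1/2$. Part 4 carries only full weights, and gives $1+o(1)$ by (15).

In case (b), part 3 is empty because $n\le N_r$. In case (a) we have $\lambda>0$, so the computation of $\Gamma_i$ also applies to the $r$-gaps of all lengths, and gives them limiting mass $e^{-\lambda\bar s}/\lambda$. Part 3 is then a geometric series whose limiting ratio is at most
$$\frac{g_r\,e^{|\tau_r+\lambda|\delta}}{\lambda\,|\tau_r+\lambda|}<\frac12$$
for large $r$, by the choice of $\bar s$. In both cases (12) is $O(TL)$, which is less than $M^2$ for large $M$. ∎

### C. Localization from the detection of islands

**Proposition 8.** *If $t>-\sqrt{2\kappa}$ and $0<\eta<1/3$, then $f_M(\beta)\le-e^{-q(s_\infty(t)+6\eta)L}$ for large $M$.*

To apply Lemma 4(iii) we need a pattern that the spine produces and that is rare under $\mathbb P$. We build it scale by scale, keeping track only of its likelihood ratio. No lower bound on point-to-point partition functions is needed.

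A *detector* of even span $N$ consists of two rules. They may use independent auxiliary variables. They are covariant in law under even translations, and they ignore the labels of the layers.

- The first rule sees only the environment between times $0$ and $N$. It produces a family of *marks* $(x,u)$, with $x$ an even site and $u\in\mathbb R$.
- The second rule also sees the spine, and *selects* at most one mark. It may do so only if $|x-S_0|$ and $|S_N-S_0|$ are at most $M^3\sqrt N$.

Let $\psi$ be the sub-probability law of the selected $u$ under $\tilde{\mathbb P}$. We require that
$$\mathbb E\,\#\{\text{marks at a given site with }u\in du\}\le Me^{-u}\psi(du).\tag{16}$$
The *scale* and the *height measure* of the detector are
$$s=\frac{\log N}{qL},\qquad \nu(dh)=\frac{q\gamma}{NL}\,e^{qu}\psi(du),\quad u=hL.$$
By thinning the marks, every measure below $\nu$ is the height measure of a detector of the same span.

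*The initial detector.* Take $N=T$. Partition $\mathbb Z^d$ into cubes of side $T^2$, shifted by a uniformly random even vector. For each cube $Q$, let $Y_Q$ be the total weight of the paths of length $T$ that start above even sites of $Q$. Place the mark $\log Y_Q$ at the corner of $Q$, and select the cube that contains $S_0$.

If $V$ is the number of even sites in a cube, then (5) gives
$$\psi(du)=\frac{e^u}{MV}\,\mathbb P(\log Y_Q\in du).$$
An even site is a corner with probability $1/V$, so (16) holds with equality.

With probability $1-o(1)$ over the shift, $S_0$ is farther than $2T$ from the boundary of its cube. In that case $Y_Q=R_1+Y'$, where $Y'$ counts paths with no spine edge and has mean at most $MV$. For smooth $G$ with compact support in $(0,\infty)$, the function $y^qG(L^{-1}\log y)$ has a Lipschitz constant that is exponentially small in $L$. The term $Y'$ is therefore negligible. By (9), after thinning,
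$$\nu\to\kappa e^{th}\,dh\quad\text{on compact subsets of }(0,\infty).\tag{17}$$

**Lemma 9.** *Put $\varepsilon=L^{-1}\log M$. Consider a detector of scale $s$, and let $s+L^{-1/2}\le s'=O(1)$. Suppose that $\nu$ has mass at most $M^{10}$ and is carried by $[s'+L^{-1/2},\infty)$. Then there is a detector of scale $s'+O(\varepsilon)$ with height measure*
$$\nu+\big(\text{image of }\nu\otimes\nu\otimes dj\text{ under }(h_1,h_2,j)\mapsto h_1+h_2-j\big),$$
*where $j$ ranges over $[s+O(\varepsilon),s'-O(\varepsilon)]$, up to a factor $1+o(1)$ and displacements of mass by $O(\varepsilon)$. The errors are uniform in the detector.*

*Proof.* Concatenate $K=\lceil e^{q(s'-s)L}\rceil$ blocks of span $N$. Call a block *active* if a mark is selected in it. The hypotheses give
$$K\psi(\mathbb R)\le CM^{10}L\,e^{-q\sqrt L},\tag{18}$$
which is smaller than any power of $1/M$.

Keep all the marks of all the blocks. In addition, consider two blocks separated by a time $n=mN$, with $M^7\le m\le K/M$. For any two marks $(x,u)$ and $(x',u')$ in them such that $|x'-x|\le\sqrt n(\log M)^{1/4}$, create the mark
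$$\Big(x,\ u+u'+\log\frac{p_n(x'-x)}M\Big).$$
Let $\psi^+$ be $K\psi$ plus the image, under this rule, of $\sum p_n(z)\,\psi\otimes\psi$. The sum runs over the allowed pairs of blocks and displacements $z$. Blocks are independent under $\mathbb P$, so the new marks satisfy (16) with $\psi^+$.

If exactly one block is active, select its mark. If exactly two are active and their marks form an allowed pair, select the composite mark. In both cases impose the distance restriction for the span $KN$. We claim that the selected $u$ has law at least $(1-o(1))\psi^+$.

For single marks this follows from (18) and the Gaussian tail bound for the walk. For pairs, condition on the two active blocks. Then $x'-x$ is an independent $n$-step increment of the walk plus a fixed even vector of size at most $3M^3\sqrt N\le3\sqrt{n/M}$. By the local limit theorem it equals an allowed $z$ with probability $(1+o(1))p_n(z)$, and $p_n(z)\ge n^{-d/2}/M$.

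The probability that this happens and a third block is active is at most $CK\psi(\mathbb R)n^{-d/2}$. The probability that the distance restriction fails is at most $e^{-M}$. Both are $o(p_n(z))$, by (18) and because $n\le e^{CL}$. This proves the claim.

Randomize the selection so that its law is exactly $(1-\epsilon)\psi^+$, with $\epsilon=o(1)$. Adding $\log(1-\epsilon)$ to every $u$ then restores (16).

It remains to compute the height measure. The term $K\psi$ gives $\nu$. By (8), the pairs with a given $m$ give $\nu\otimes\nu$ multiplied by
$$\frac{K-m-1}{K}\cdot\frac{NL}{q\gamma}\,M^{-q}\sum_zp_n(z)^{1+q}=\frac{1+o(1)}{qLm}.$$
Their heights are $h_1+h_2-j+O(\varepsilon)$, with $j=\log(mN)/(qL)$. Summing over $m$ produces the measure $dj$. ∎

*Proof of Proposition 8.*

*Step 1: following the flow.* Fix $0<\bar s<s_\infty(t)$ and $H=s_\infty(t)+1$, and put $\delta=\bar s/r$ and $s_i=i\delta$ as before. Suppose that at scale $s_i+o(1)$ the height measure, restricted to $[s_i+2\delta,H]$, converges to a density at least $g_ie^{\tau_i(h-s_i)}$. For $i=0$ this is (17).

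Apply Lemma 9 with $s'=s_{i+1}$. At $h=s_i+y\in[s_{i+1}+2\delta,H]$, the new limiting density is at least
$$g_ie^{\tau_iy}\big[1+g_i\delta e^{-|\tau_i|\delta}(y-4\delta)\big]\ge g_i\,e^{(\tau_i+g_i\delta)y-C\delta^2}.$$
So we may take $\tau_{i+1}=\tau_i+g_i\delta$ and $g_{i+1}=g_ie^{\tau_{i+1}\delta-C\delta^2}$. This is again an Euler scheme for (10).

Both $g$ and $\tau$ diverge at $s_\infty(t)$. Choosing $\bar s$ close to $s_\infty(t)$, and then $r$ large, we obtain a detector of scale $\bar s+o(1)$ with mass at least $384/\eta$ in $[\bar s+2\eta,\bar s+3\eta]$.

*Step 2: crossing the singularity.* Suppose a detector of scale at most $h-\Delta$ has mass $G\le M^{10}$ in $[h,h+\Delta]$, where $\Delta\gg L^{-1/2}$. Restrict it to this interval, apply Lemma 9 with $s'=h-\Delta/2$, and consider the pairs with $j\in[h-0.9\Delta,h-0.6\Delta]$. They carry mass at least $\Delta G^2/4$ in $[h,h+3\Delta]$.

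One of the twelve subintervals of length $\Delta'=\Delta/4$ thus has mass $G'\ge\Delta G^2/48$. Its left end exceeds the new scale by at least $\Delta'$. Since
$$G'\Delta'\ge\frac{(G\Delta)^2}{192},$$
iterating from the detector of Step 1, with $\Delta=\eta$, gives $G\Delta\ge192\cdot2^{2^k}$ after $k$ steps.

The mass exceeds $M^{10}$ after at most $\log_2\log M+O(1)$ steps. Throughout these steps $\Delta\ge c(\log M)^{-2}$, so Lemma 9 applies. Each step raises the right end of the interval by at most $2\Delta$. We end with a detector having mass at least $M^{10}$ in $[0,s_\infty(t)+6\eta]$.

*Step 3: the test.* Let $N$ be the span of this detector. For some $u\le(s_\infty(t)+6\eta)L$,
$$\varrho:=\psi([u,u+1])\ge cM^{10}Ne^{-qu}.$$
Put $n=N\lceil\log M/\varrho\rceil$, so that $n\le M^{-9}e^{qu}$. Let $A$ be the event that one of the first $n/N$ blocks has a mark with value in $[u,u+1]$, within distance $2M^3\sqrt n$ of the origin.

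The spine makes $n/N$ independent attempts, so $\tilde{\mathbb P}_v(A)\to1$ uniformly over the vertices of Lemma 4(iii). By (16),
$$\mathbb P(A)\le C\,\frac{\log M}\varrho\,(M^3\sqrt n)^d\,Me^{-u}\varrho\le CM^{1-3d/2}\log M\to0.$$
Hence $f_M\le-1/n\le-e^{-qu}$. ∎

### D. Proof of Theorem 3

Part (a) follows from Proposition 7(a) and Lemma 4(i).

For part (b), Proposition 7(b) and Lemma 4(ii) give $|f_M|\le Ce^{-q\bar sL}\log M$ for every $\bar s<s_\infty(t)$. Proposition 8 gives the matching lower bound on $|f_M|$.

Finally, $f_M$ is nonincreasing in $\beta$. Indeed, if each Gaussian is split into two independent parts, $W_n$ at a smaller $\beta$ becomes a conditional expectation of $W_n$ at a larger one, and Jensen's inequality applies. So (a) and (b) imply (3). ∎

## V. Conclusions

For the directed polymer in $d\ge3$, the $M$-layer construction reproduces the Bethe free energy but not the Bethe critical point. The transition converges to $\beta_*$, where the Bethe free energy is analytic. What distinguishes $\beta_*$ is the tail of the cavity variable $W^B$: beyond it, rare path segments collect more weight than diffusion can spread. The discrepancy is present in every finite $d\ge3$.

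For Gaussian disorder the large-$M$ limit nevertheless makes the problem solvable. Equation (3) locates the transition, and Eq. (4) describes the critical window. In Theorem 3 the limit $M\to\infty$ is taken at fixed $t$, so we make no claim about the singularity of $f_M$ at fixed $M$.

Our results do not show that other applications of the method are affected. They suggest that, when cavity variables have power-law tails, the position of the critical region should be checked before an expansion is built around the Bethe transition.

## Appendix A: Proof of Lemma 4

(i) The martingale converges in $L^1$, so $P_0:=\mathbb P(W_\infty>0)$ is positive. Given the environment up to time $k$, the limit started from any vertex reached at that time is positive with probability $P_0$. Lévy's zero-one law then gives $W_\infty>0$ almost surely, so $n^{-1}\log W_n\to0$.

By Jensen's inequality, $\log W_n$ is at least the average over paths of $\sum(\beta\omega-\Lambda)$, whose $L^2$ norm is $O(n)$. The negative part of $n^{-1}\log W_n$ is therefore uniformly integrable, and $f_M=0$.

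(ii) We use a theorem of Chen [19]. If $F$ is a convex function of a standard Gaussian vector with $\mathbb Ee^{pF}<\infty$ for all $p>0$, then $\Phi(p)=p^{-1}\log\mathbb Ee^{pF}$, with $\Phi(0)=\mathbb EF$, is convex.

Apply it to $F=\log W_n$ at fixed permutations. Since $\Phi(1)=0$, convexity gives $\Phi(0)\ge-\Phi(1+\theta)/\theta$. Average over the permutations using Jensen's inequality, and recall that $f_M\ge n^{-1}\mathbb E\log W_n$.

(iii) This is the usual coarse-graining argument [18]. Let $\overline W$ be the partition function of length $n$, averaged over any probability distribution on the allowed starting vertices. By the Cauchy-Schwarz inequality and (5),
$$\mathbb E\,\overline W^{1/2}\le\mathbb P(A)^{1/2}+\mathbb E[\overline W;A^c]^{1/2}\le2\sqrt{\epsilon_0}.$$
Partition the even sites into boxes centered on the grid $2\lfloor\sqrt n/2\rfloor\mathbb Z^d$. Let $\overline W_z$ be the part of $\overline W$ that ends in the box centered at $z$. Then
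$$\mathbb E\,\overline W_z^{1/2}\le\min\{2\sqrt{\epsilon_0},\ Ce^{-c|z|^2/n}\}.$$
For $\epsilon_0$ small, the sum over $z$ is at most $e^{-1/2}$. Decompose $W_{kn}$ according to the boxes visited at times $n,2n,\dots,kn$, and condition successively. This gives $\mathbb EW_{kn}^{1/2}\le e^{-k/2}$, and Jensen's inequality gives $f_M\le-1/n$. ∎

## Appendix B: The weight of an island

We prove Lemma 6. Inside an island, let $B_i$ be the weight of the paths with no spine edge that go from its initial time to the spine vertex at time $i$. Let $\mathcal F_j$ be the analogous weight from the spine vertex at time $j$ to its final time. Both have mean at most 1, and neither depends on the spine weights.

*Negligible terms.* Expand $R_m$ in runs and excursions. Every cell is visited, so each excursion between runs is shorter than $2T$, and $\chi_{2T}=O(L^{-2}\log M)$. A run of length $l$ meets at most $2+l/T$ cells, and
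$$\sum_l(2+l/T)^{d/2}e^{l\varphi(\theta)}=O(L).$$
By subadditivity, the paths with at least two runs contribute to $\sum_{m\ge1}m^{d/2}\tilde{\mathbb E}R_m^\theta$ at most
$$T\sum_{k\ge2}(CL)^k(CL^{-2}\log M)^{k-1}=O(T\log M).$$
A single run of length $l$ that crosses the end of the first cell has at most $l$ starting points. Such runs contribute $O(L^2)$. Both contributions are $o(TL)$, so it remains to study
$$R=\sum_{0\le i<j\le T}B_i\,e^{X_j-X_i}\,\mathcal F_j.$$

*The main term.* We use a change of measure similar to that of [21]. Write $R^\theta=R\cdot R^{\theta-1}$. In the term $(i,j)$, tilt the spine weights by $e^{\theta(X_j-X_i)}$, and call the resulting expectation $\mathbb E_{ij}$. Then
$$\tilde{\mathbb E}R^\theta=\sum_{i<j}e^{(j-i)\varphi(\theta)}\,\mathbb E_{ij}\big[B_i\mathcal F_j\,\Xi^{\theta-1}\big],\qquad \Xi=\sum_{i'<j'}B_{i'}e^{X_i-X_{i'}}\,e^{X_{j'}-X_j}\mathcal F_{j'}.\tag{B1}$$
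The integrand is at most $(B_i\mathcal F_j)^\theta$. It therefore has mean at most 1 and is uniformly integrable.

The prefactors in (B1) sum to $(1+o(1))TL/(\mu|t+\lambda|)$. All but $o(TL)$ of this sum comes from pairs for which $i$, $j-i$ and $T-j$ are at least $\sqrt L$. By (2), it suffices to show that the expectation in (B1) tends to $\Theta^2$ along any sequence of such pairs.

*Distant terms.* Take the moment of order $\theta/2$ of the term $(i',j')$ of $\Xi$. Each step in $(i',j']\setminus(i,j]$ gives a factor $e^{\varphi(\theta/2)}$. Each step in $(i,j]\setminus(i',j']$ gives a factor $e^{\varphi(\theta/2)-\varphi(\theta)}$. Both factors are at most $e^{-c}$.

The moment is thus at most $e^{-c(|i-i'|+|j-j'|)}$ if the two intervals overlap, and at most $e^{-c\sqrt L}$ otherwise. There are at most $T^2$ terms. We may therefore restrict $\Xi$ to $|i-i'|,|j-j'|\le k$. The error in probability vanishes when $M\to\infty$ and then $k\to\infty$.

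*Nearby terms.* Replace the spine weights by fresh unbiased ones, and allow the paths in $\mathcal F_{j'}$ to use spine edges after their first step. By (6), this changes $\mathcal F_{j'}$ by $O(1/M)$ in $L^1$. The result is a sum over the $b-1$ edges leaving the spine, each term being an edge weight times an ordinary partition function of length at most $T$.

Apply Lemma 5 with a fixed exponent $\theta'\in(q/(1+q),q)$. For this exponent $\varphi(\theta')\le-c$ and
$$\chi_T=O(M^{1-\theta'-\theta'/q})\to0.$$
Hence these partition functions can be truncated at a large fixed depth, with an arbitrarily small $L^1$ error. The same holds for the $B_{i'}$, by time reversal.

The finitely many truncated neighborhoods are disjoint trees with probability $1-O(1/M)$. So the variables $B_{i+l}$ and $\mathcal F_{j+l}$, $|l|\le k$, converge jointly in law to independent copies of $F_0$.

Finally, under $\mathbb E_{ij}$ the steps of $X$ are independent Gaussians with variance tending to $\beta_*^2$. Their mean tends to $\mu$ inside $(i,j]$ and to $-\mu$ outside. Thus $(X_i-X_{i+l})_l$ and $(X_{j+l}-X_j)_l$ converge to two independent copies of $Y$. The integrand in (B1) converges in law to the product of two independent copies of $F_0(\sum_lF_le^{Y_l})^{q-1}$, and its expectation tends to $\Theta^2$. ∎
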